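\documentclass{article}

\usepackage{theorem}
\usepackage{amsmath,amssymb,amsfonts,bm}

\def\BBox{\rule{2mm}{3mm}}
\def\QED{\hfill$\BBox$}
\newenvironment{proof}
{\begin{rm}\par\smallskip\noindent{\bf Proof.}\quad}{\QED\end{rm}\par\medskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{\bfseries Proposition}
\newtheorem{cor}[thm]{\bfseries Corollary}
\theorembodyfont{\rmfamily}
\newtheorem{defn}[thm]{\bfseries Definition}

\begin{document}

\title{The Holt-Klee property of acyclic POMCP-orientations and acyclic oriented matroid programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simple principal pivoting for the P-matrix linear complementarity problem and the simplex method both follow directed paths in an oriented polytopal graph. These orientations have the Holt-Klee property: in each $k$-dimensional face, $k$ internally disjoint directed paths lead from the source to the sink. Both methods extend to oriented matroids, but the geometric argument for this property does not. Fukuda, Moriyama, and Okamoto asked whether the property follows from the oriented matroid axioms. We prove that it does whenever the orientation is acyclic. The result covers nondegenerate P-matroid complementarity problems, and oriented matroid programs with a bounded full-dimensional feasible region and a generic objective. The dimension is arbitrary, and the oriented matroid need not be realizable or Euclidean. The proof is of Borsuk-Ulam type. We also show that the covering statement behind the geometric argument is false for oriented matroids of rank $4$. For orientations with directed cycles we obtain a partial result, and the general question remains open.
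\end{abstract}

\section{Introduction}
Given $M\in\mathbb{R}^{n\times n}$ and ${\bm q}\in\mathbb{R}^n$, the {\it linear complementarity problem (LCP)} asks for vectors ${\bm w},{\bm z}$ with
\[ {\bm w}-M{\bm z}={\bm q},\qquad {\bm w},{\bm z}\geq 0,\qquad {\bm w}^T{\bm z}=0. \]
It is a {\it PLCP} if all principal minors of $M$ are positive. Stickney and Watson~\cite{SW78} observed that a nondegenerate PLCP orients the $n$-cube. The vertices are the complementary bases, the directed edges are the simple principal pivots, and the sink is the solution. Such a {\it PLCP-orientation} is a {\it unique-sink orientation (USO)}: each nonempty face has exactly one source and one sink.

The USO property is too weak to yield an efficient algorithm, even together with acyclicity. According to a recent preprint~\cite{A26}, finding the sink of an acyclic USO takes superpolynomially many vertex evaluations. It therefore matters which further properties the geometric orientations have, and where these properties come from.

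\subsection*{The Holt-Klee property}
The best-known further property is a directed version of Balinski's theorem.

\begin{defn}
A USO has the {\it Holt-Klee property} if every face of dimension $k\geq1$ contains $k$ internally vertex-disjoint directed paths from its source to its sink.
\end{defn}

\begin{thm}{\rm(\cite{HK99,GMR08})}\label{thm:classical}
The graph of a convex polytope, oriented by a generic linear function, has the Holt-Klee property. So does every PLCP-orientation.
\end{thm}

\subsection*{Orientations from oriented matroids}
Pivoting uses only signs, and so it extends to oriented matroids. Linear programs become {\it oriented matroid programs}~\cite[Chapter 10]{BLSWZ99}. PLCPs become Todd's {\it P-matroid complementarity problems (POMCPs)}~\cite{T84}, which induce the {\it POMCP-orientations} of the cube. In both cases the USO property survives. Fukuda, Moriyama, and Okamoto~\cite{FMO09} raised the following problem for programs, and it arises equally for POMCPs.
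\begin{quote}
{\bf Problem:} Does the Holt-Klee property follow from the oriented matroid axioms?
\end{quote}

To see the difficulty, delete $n-1$ vertices other than the source and the sink from a PLCP-orientation. The complementary cone of each of them projects to a pointed cone in $\mathbb{R}^n/\mathbb{R}{\bm q}$. Since $n-1$ closed pointed cones cannot cover a space of dimension $n-1$, some generic line ${\bm p}+\mathbb{R}{\bm q}$ misses all of the deleted cones. The cones that this line meets form a directed path from the source to the sink.

In an oriented matroid, ${\bm p}$ would have to be a single-element extension, and extensions in a prescribed position need not exist~\cite{GP81}. This can have real consequences. The polar form of the Holt-Klee theorem, which concerns line shellings, is false for oriented matroids~\cite{FMO09}, although the orientations in question are acyclic.

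\subsection*{Our contribution}
We solve the problem for all acyclic orientations. Throughout, ``acyclic'' means that a digraph has no directed cycle.

\begin{thm}\label{thm:cube}
Every acyclic POMCP-orientation of the $n$-cube has the Holt-Klee property.
\end{thm}

\begin{thm}\label{thm:program}
Consider an oriented matroid program with a bounded, full-dimensional feasible region and a generic objective. If the oriented graph of the feasible region is acyclic, then it has the Holt-Klee property.
\end{thm}

The feasible region need not be simple. Acyclicity is required only on its own graph, whereas Euclideanness forbids directed cycles in the whole arrangement~\cite[Section 10.5]{BLSWZ99}. Since a linear function always induces an acyclic orientation, Theorem~\ref{thm:program} contains the theorem of Holt and Klee. It shows that acyclicity is the only consequence of linearity needed beyond the axioms.

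For cubes, cycles on one side of a cut do no harm. A {\it separator} is a set $U$ that meets every directed path from the source $s$ to the sink $t$. Its members are vertices other than $s,t$, and possibly the edge $(s,t)$.

\begin{thm}\label{thm:oneside}
Let $U$ be a separator of a POMCP-orientation $G$ of the $n$-cube, $n\geq2$. Suppose that no vertex that can reach the sink in $G-U$ lies on a directed cycle of $G$. Then $|U|\geq n$.
\end{thm}

The proofs use no extensions. To the part of the graph behind a separator we attach a simplicial complex and an integer, its {\it index}. A member of the separator raises the index by at most one, any other vertex does not raise it, and cutting off the sink requires a large index. Proposition~\ref{prop:cover} explains why we take this route: the covering statement used above fails for oriented matroids. We do not settle the problem for arbitrary orientations with cycles.

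\subsection*{Related work}
The closest earlier results are computational. Fukuda, Moriyama, and Okamoto~\cite{FMO09} verified the Holt-Klee property for the oriented matroids of rank $4$ on $8$ elements. Klaus and Miyata~\cite{KM13} enumerated the POMCP-orientations of the $4$-cube and found that all of them are PLCP-orientations, so Theorem~\ref{thm:classical} applies to them. The USO property of POMCP-orientations is due to Klaus~\cite{K12}. Borzechowski and Weber~\cite{BW23} treat degenerate instances.

The Holt-Klee property is far from characterizing the geometric orientations~\cite{D04,FGKS14}, but it does characterize realizability among the Matou\v{s}ek USOs~\cite{GWW25}. Our index is modeled on the $\mathbb{Z}_2$-index of deleted joins, a standard tool of topological combinatorics~\cite{M03}. Unlike there, our involution has fixed points.

\section{Preliminaries on oriented matroids}
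We follow the terminology of~\cite{BLSWZ99}. The {\it covectors} of an oriented matroid are closed under negation and under the composition $X\circ Y$. They also satisfy {\it elimination}. If $X_e=-Y_e\neq0$, then there is a covector $Z$ with $Z_e=0$ and with $Z_h=(X\circ Y)_h$ for every $h$ at which $X$ and $Y$ do not have opposite signs. Every covector $Z$ is {\it orthogonal} to every vector $X$: the products $X_eZ_e$ are all zero or include both signs.

Let ${\cal N}$ be an oriented matroid of rank $d\geq2$ on $E\cup\{f\}$, where $f$ is not a loop. A covector $T$ is {\it horizontal} if $T_f=0$. Let ${\cal H}$ be the poset of nonzero horizontal covectors. For $\alpha\subseteq E$, put
\[ T^+:=\{e\in E\mid T_e=+\},\qquad {\cal H}_\alpha:=\{T\in{\cal H}\mid \alpha\subseteq T^+\}. \]
We call $\alpha$ {\it narrow} if ${\cal H}_\alpha\neq\emptyset$. The narrow sets form a simplicial complex ${\cal K}$. In the realizable case, they are the sets that project into an open halfspace modulo $f$.

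Posets are identified with their order complexes, and contractible spaces are nonempty. The next statement is the sphericity theorem for ${\cal N}/f$, together with the fact that supercells are balls. The poset ${\cal H}_\alpha$ consists of the interior cells of a supercell.

\begin{thm}{\rm(\cite[Section 4.3]{BLSWZ99})}\label{thm:sphere}
The poset ${\cal H}$ is homeomorphic to $S^{d-2}$. If $\alpha$ is nonempty and narrow, then ${\cal H}_\alpha$ is contractible.
\end{thm}

We treat cubes and programs together. For $\sigma\subseteq E$, define
\[ L(\sigma):=\{\alpha\subseteq\sigma\mid \text{some covector $Z$ has $Z_f=-$, $Z\geq0$ on $\sigma$, and $Z=0$ on $\alpha$}\}. \]
This family is closed under taking subsets. One may think of it as the lower boundary of the cone spanned by $\sigma$.

\begin{defn}\label{def:fan}
A {\it directed fan} in ${\cal N}$ is a finite digraph $G$ with a unique source $s$ and a unique sink $t\neq s$, together with a nonempty set $\sigma_v\subseteq E$ for each vertex $v$, such that the following hold.
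\begin{itemize}
\item[(F1)] For each vertex $v$, some covector is positive on $\sigma_v$. For each edge $(w,v)$, some covector $Z$ has $Z_f=+$, $Z\geq0$ on $\sigma_w$, and $Z\leq0$ on $\sigma_v$.
\item[(F2)] If $\alpha\in L(\sigma_v)$, then $\alpha\subseteq\sigma_w$ for some in-neighbor $w$ of $v$.
\item[(F3)] If $\alpha\subseteq\sigma_v$ and $\alpha\notin L(\sigma_v)$, then every $w$ with $\alpha\subseteq\sigma_w$ is reachable from $v$.
\item[(F4)] Every $T\in{\cal H}$ is positive on some element of $\sigma_t$.
\end{itemize}
\end{defn}
Applying (F1) and negating $Z$ gives
\begin{equation}\label{eq:ridge}
\sigma_w\cap\sigma_v\in L(\sigma_v)\quad\text{for every edge $(w,v)$.}
\end{equation}

\subsection{P-matroid complementarity problems}
Let $E=[2n]$. The elements $i$ and $i+n$ are {\it complementary}, and $\bar e$ denotes the complement of $e$. To a vertex $B\subseteq[n]$ of the cube we assign
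\[ \sigma_B:=\{i+n\mid i\in B\}\cup([n]\setminus B). \]
A {\it P-matroid}~\cite{T84} is an oriented matroid of rank $n$ on $E$ in which each $\sigma_B$ is a basis, and replacing an element of $\sigma_B$ by its complement reverses the sign of the chirotope.

A POMCP is given by an extension ${\cal N}$ of a P-matroid by an element $f$, of the same rank. For a PLCP, ${\cal N}$ is realized by $(I_n,-M,-{\bm q})$. Let $X^B$ be the vector with $X^B_f=+$ and support in $\sigma_B\cup\{f\}$. The POMCP is {\it nondegenerate} if $X^B_e\neq0$ for all $B$ and all $e\in\sigma_B$. In that case the edge at $B$ that exchanges $e$ for $\bar e$ is outgoing if $X^B_e=-$ and incoming if $X^B_e=+$. The result is a POMCP-orientation, and it is a USO~\cite{K12}.

Its faces are again POMCP-orientations. To see this, contract the elements that are fixed on the face and delete their complements.

\begin{prop}\label{prop:cubefan}
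For $n\geq2$, every POMCP-orientation of the $n$-cube, with the sets $\sigma_B$, is a directed fan in ${\cal N}$.
\end{prop}
\begin{proof}
For $e\in\sigma_B$, let $Z^e$ be the cocircuit that vanishes on $\sigma_B\setminus\{e\}$ and is positive on $e$. Orthogonality gives $Z^e_f=-X^B_e$, and the P-matroid property gives $Z^e_{\bar e}=-$. The composition of all $Z^e$ is positive on $\sigma_B$. This proves (F1).

Let $Z$ certify that $\alpha\in L(\sigma_B)$. Since $Z_fX^B_f=-$, some $e\in\sigma_B$ has $Z_e=X^B_e=+$. Then $e\notin\alpha$, and the edge that exchanges $e$ is incoming. This proves (F2).

If $\alpha\subseteq\sigma_B$ and $\alpha\notin L(\sigma_B)$, then by \eqref{eq:ridge} the vertex $B$ is the source of the face $\{C\mid\alpha\subseteq\sigma_C\}$. Any other vertex $C$ of this face has an incoming edge in the face spanned by $B$ and $C$. Induction on the distance from $B$ yields (F3).

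Finally, $T\in{\cal H}$ cannot vanish on the basis $\sigma_t$. It is orthogonal to $X^t$, which is positive on $\sigma_t$, so it takes both signs there. This proves (F4).
\end{proof}

\subsection{Oriented matroid programs}
A program $({\cal M},g,f)$ of dimension $d$ consists of an oriented matroid ${\cal M}$ of rank $d+1$ on $E\cup\{g,f\}$. Its {\it directions} are the covectors with $Z_g=0$, that is, the covectors of ${\cal N}:={\cal M}/g$. Its {\it feasible region} consists of the covectors $Y$ of ${\cal M}\setminus f$ with $Y\geq0$ on $E$ and $Y_g=+$. The region is {\it full-dimensional} if it contains a covector that is positive on $E$. It is {\it bounded} if no nonzero direction is nonnegative on $E$. We assume both, so that the region is a closed tope of ${\cal M}\setminus f$ of dimension $d$.

For a vertex $v$, let $\sigma_v\subseteq E$ be the zero set of its cocircuit $Y^v$. This set spans ${\cal N}$. The edges at $v$ correspond to the nonnegative cocircuits of ${\cal N}|_{\sigma_v}$. Each of these extends to a unique cocircuit $Z$ of ${\cal N}$, the direction in which the edge leaves $v$. At the other endpoint the direction is $-Z$. The objective is {\it generic} if $Z_f\neq0$ for all edges. We then orient the edge away from $v$ if $Z_f=+$. Each face is the feasible region of a program of the same kind, obtained by contracting the zero set of the face.

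\begin{prop}\label{prop:programfan}
Under the assumptions of Theorem~\ref{thm:program}, and for $d\geq2$, the oriented graph of the feasible region, with the sets $\sigma_v$, is a directed fan in ${\cal N}$.
\end{prop}
\begin{proof}
Let $Y$ be a covector of ${\cal M}$ that is positive on $E\cup\{g\}$. Eliminating $g$ between $Y$ and $-Y^v$ gives a direction that is positive on $\sigma_v$. Together with the edge directions, this gives (F1).

Next we recall the usual optimality criterion.
\begin{itemize}
\item[($*$)] Let $\alpha\subseteq\sigma_v$. If a nonzero direction $Z$ has $Z\geq0$ on $\sigma_v$, $Z=0$ on $\alpha$, and $Z_f\leq0$, then $v$ has an in-neighbor $w$ with $\alpha\subseteq\sigma_w$.
\end{itemize}
Indeed, take a cocircuit $Z'$ of ${\cal N}|_{\sigma_v\cup\{f\}}$ that conforms to $Z$. By the description of single-element extensions~\cite[Proposition 7.1.4]{BLSWZ99}, there are two possibilities. Either $Z'$ restricts to a cocircuit of ${\cal N}|_{\sigma_v}$, or it restricts to a conformal composition of two such cocircuits on which $f$ has opposite signs. In both cases we obtain an edge direction at $v$ that vanishes on $\alpha$ and is not positive on $f$. By genericity, this edge is incoming.

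Statement ($*$) implies (F2). Reversing the sign of $f$ gives the analogous statement for outgoing edges. Applied to $-T$ at a sink, it gives (F4).

Now let $v\neq w$ be vertices with $\alpha\subseteq\sigma_v\cap\sigma_w$. Eliminating $g$ between $-Y^v$ and $Y^w$ gives a nonzero direction $Z$ with $Z\geq0$ on $\sigma_v$ and $Z\leq0$ on $\sigma_w$. Then ($*$) applies to $Z$ at $v$ or to $-Z$ at $w$. Hence the face defined by $\alpha$ has at most one source, and likewise at most one sink. By acyclicity it has exactly one of each, and all its vertices are reachable from its source. If $\alpha\notin L(\sigma_v)$, then this source is $v$ by \eqref{eq:ridge}. This proves (F3).
\end{proof}

\section{Separators of directed fans}
In this section we prove the following statement.

\begin{thm}\label{thm:fan}
Let $G$ be a directed fan in an oriented matroid of rank $d\geq2$, and let $U$ be a separator. Let $R$ be the set of vertices that can reach $t$ in $G-U$. If no vertex of $R$ lies on a directed cycle of $G$, then $|U|\geq d$.
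\end{thm}

Theorem~\ref{thm:oneside} follows by Proposition~\ref{prop:cubefan}. By Menger's theorem, the maximum number of internally disjoint directed paths from $s$ to $t$ equals the minimum size of a separator. Theorems~\ref{thm:cube} and~\ref{thm:program} therefore follow by applying Propositions~\ref{prop:cubefan} and~\ref{prop:programfan} to each face of dimension at least two.

We write $2^\sigma$ for the full simplex on $\sigma$, and $K[J]$ for the subcomplex of $K$ induced on $J$. The proof has five steps.
\begin{enumerate}
\item Show that the complexes $L(\sigma)[T^+]$ are contractible.
\item Define the index, and show that adding a narrow simplex raises it by at most one.
\item Show that attaching $2^\sigma$ along $L(\sigma)$ does not raise the index.
\item Show that $L(\sigma_t)$ has index at least $d-1$.
\item Pass through $R\cup U$ in topological order.
\end{enumerate}

\subsubsection*{{\bf Step 1.}}
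The first proposition says that the part of the boundary of a polyhedron that is visible from a given direction is contractible. Only elimination is needed.

\begin{prop}\label{prop:visible}
Let $\sigma\subseteq E$ with $\emptyset\in L(\sigma)$. Let $T$ be a horizontal covector with $J:=\sigma\cap T^+\neq\emptyset$. Then $L(\sigma)[J]$ is contractible.
\end{prop}
\begin{proof}
We use induction on $|J|$, for all oriented matroids at once. Fix $e\in J$.

Suppose that $J=\{e\}$. Take a covector $Z$ with $Z_f=-$ and $Z\geq0$ on $\sigma$. If $Z_e=+$, eliminate $e$ between $Z$ and $-T$. Since $-T\geq0$ on $\sigma\setminus\{e\}$ and $T_f=0$, the result is still nonnegative on $\sigma$ and negative on $f$. Thus $\{e\}\in L(\sigma)$, and $L(\sigma)[J]$ is a point.

Now let $|J|\geq2$. Consider the covectors $Z$ with $Z_f=-$ and $Z\geq0$ on $\sigma\setminus\{e\}$. Let $\Lambda^{\geq}$ be the family of subsets of $J\setminus\{e\}$ on which some such $Z$ with $Z_e\geq0$ vanishes. Define $\Lambda^{\leq}$ and $\Lambda^{=}$ in the same way, using $Z_e\leq0$ and $Z_e=0$. Elimination of $e$ gives $\Lambda^{\geq}\cap\Lambda^{\leq}=\Lambda^{=}$. Moreover,
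\[ L(\sigma)[J]=\Lambda^{\geq}\cup(e*\Lambda^{=}),\qquad
\Lambda^{\geq}\cup\Lambda^{\leq}=L(\sigma\setminus\{e\})[J\setminus\{e\}], \]
where $e*\Lambda^{=}$ is the cone with apex $e$. The second complex is contractible by induction.

If $\Lambda^{\leq}$ has no members, then both complexes equal $\Lambda^{\geq}$ and we are done. Otherwise $\Lambda^{\leq}$ is contractible, by the induction hypothesis for the oriented matroid with $e$ reoriented. Each of the two complexes then arises from $\Lambda^{\geq}$ by attaching a contractible complex along $\Lambda^{=}$. Hence they are homotopy equivalent.
\end{proof}

To use this, we need a result of Quillen~\cite[Proposition 1.7]{Q78}. If $I$ is an order ideal in a product $P\times Q$ of posets, and $\{y\mid(x,y)\in I\}$ is contractible for every $x\in P$, then the projection $I\to P$ is a homotopy equivalence.

Let $\Omega\subseteq{\cal H}$. We call a simplicial complex $\Lambda$ on $E$ {\it adapted} to $\Omega$ if $\Lambda[T^+]$ is contractible for every $T\in\Omega$, and $\Omega\cap{\cal H}_\alpha$ is contractible for every nonempty $\alpha\in\Lambda$.

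\begin{prop}\label{prop:adapted}
If $\Lambda\subseteq\Lambda'$ are both adapted to $\Omega$, then both are homotopy equivalent to $\Omega$, and the inclusion $\Lambda\subseteq\Lambda'$ is a homotopy equivalence.
\end{prop}
\begin{proof}
Let $I$ consist of the pairs $(\alpha,T)$ with $\emptyset\neq\alpha\in\Lambda$, $T\in\Omega$, and $\alpha\subseteq T^+$. It is an order ideal in the product of the face poset of $\Lambda$ with the opposite of $\Omega$. By Quillen's result, both of its projections are homotopy equivalences. The same holds for the corresponding ideal $I'$ of $\Lambda'$. The inclusion $I\subseteq I'$ commutes with the projections to $\Omega$, so it is a homotopy equivalence. Hence so is $\Lambda\subseteq\Lambda'$.
\end{proof}

\subsubsection*{{\bf Step 2.}}
Let $K$ be a subcomplex of ${\cal K}$. The simplices of the join $K*K$ are the pairs $(\alpha,\beta)$ with $\alpha,\beta\in K$. Exchanging the two factors defines an involution $\tau$. The subcomplex
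\[ N(K):=\{(\alpha,\beta)\in K*K\mid \alpha\cup\beta\text{ is narrow}\} \]
is invariant. Let $\pi:N(K)\to{\cal K}$ be the simplicial map that sends both copies of an element $e$ to $e$.

For $m\geq0$, put ${\cal K}_m:={\cal K}*S^{m-1}$, where $S^{-1}=\emptyset$. We let $\tau$ act trivially on ${\cal K}$ and antipodally on $S^{m-1}$.

\begin{defn}
The {\it index} $\lambda(K)$ is the least $m$ such that $\pi$ extends to a continuous equivariant map $K*K\to{\cal K}_m$, and is $\infty$ if there is no such $m$.
\end{defn}

By restriction, the index is monotone under inclusion. If $\sigma$ is narrow, then $N(2^\sigma)=2^\sigma*2^\sigma$, and so $\lambda(2^\sigma)=0$.

Let $\sigma$ be narrow and put $K':=K\cup2^\sigma$. The following decomposition is used in this step and the next. Set
\[ Y:=(K*K)\cup N(K'). \]
If $(\alpha,\beta)\in K'*K'$ is not in $Y$, then exactly one of $\alpha,\beta$ lies outside $K$. Indeed, at least one does. If both did, both would be subsets of $\sigma$, and their union would be narrow. Let $Y^+$ consist of $Y$ and the simplices $(\alpha,\beta)\notin Y$ with $\alpha\notin K$. Then $Y^+=Y\cup(K'*K)$ is a subcomplex, and
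\begin{equation}\label{eq:halves}
K'*K'=Y^+\cup\tau Y^+,\qquad Y^+\cap\tau Y^+=Y.
\end{equation}

Suppose that $\lambda(K)=m$. A map that witnesses this agrees with $\pi$ on $(K*K)\cap N(K')=N(K)$. Together with $\pi$ on $N(K')$, it defines an equivariant map $\Psi:Y\to{\cal K}_m$. By \eqref{eq:halves}, any continuous extension of $\Psi$ to $Y^+$ extends equivariantly to $K'*K'$, by the rule $\Psi(\tau x):=\tau\Psi(x)$.

\begin{prop}\label{prop:one}
If $K\subseteq{\cal K}$ and $\sigma$ is narrow, then $\lambda(K\cup2^\sigma)\leq\lambda(K)+1$.
\end{prop}
\begin{proof}
The space ${\cal K}_{m+1}$ is the union of two cones over ${\cal K}_m$, which $\tau$ exchanges. A cone is contractible, so $\Psi$ extends to a map from $Y^+$ into one of them.
\end{proof}

\subsubsection*{{\bf Step 3.}}
This is the central step. It will apply to the vertices of $R$, all of whose in-neighbors lie in $R\cup U$.

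\begin{prop}\label{prop:zero}
Let $K\subseteq{\cal K}$, and let $\sigma$ be nonempty and narrow. If $K\cap2^\sigma=L(\sigma)$ and $\emptyset\in L(\sigma)$, then $\lambda(K\cup2^\sigma)=\lambda(K)$.
\end{prop}
\begin{proof}
Write $L:=L(\sigma)$. It suffices to show that $Y$ is a retract of $Y^+$, because $\Psi$ then extends to $Y^+$ with values in ${\cal K}_m$.

For a nonempty $\beta\in K$, put
\[ M_\beta:=\{\alpha\subseteq\sigma\mid\alpha\cup\beta\text{ is narrow}\},\qquad L_\beta:=L\cup M_\beta. \]
We claim that $L_\beta$ is contractible. Proposition~\ref{prop:visible}, applied to any $T\in{\cal H}_\sigma$, shows that $L$ is contractible. Let
\[ \Omega:=\{T\in{\cal H}_\beta\mid \sigma\cap T^+\neq\emptyset\}. \]
If $\Omega$ is empty, then $M_\beta=\{\emptyset\}$ and $L_\beta=L$. Otherwise, both $M_\beta$ and $L\cap M_\beta$ are adapted to $\Omega$, for the following reasons.
\begin{itemize}
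\item For a nonempty $\alpha\in M_\beta$, we have $\Omega\cap{\cal H}_\alpha={\cal H}_{\alpha\cup\beta}$. This is contractible by Theorem~\ref{thm:sphere}.
\item For $T\in\Omega$, the complex $M_\beta[T^+]$ is the full simplex on $\sigma\cap T^+$. Consequently $(L\cap M_\beta)[T^+]=L[T^+]$, which is contractible by Proposition~\ref{prop:visible}.
\end{itemize}
By Proposition~\ref{prop:adapted}, $M_\beta$ deformation retracts onto $L\cap M_\beta$. Hence $L_\beta$ deformation retracts onto $L$, and the claim follows.

The simplices of $Y^+$ outside $Y$ are the pairs $(\alpha,\beta)$ with $\emptyset\neq\beta\in K$, $\alpha\subseteq\sigma$, and $\alpha\notin L_\beta$. We therefore obtain $Y^+$ from $Y$ by adding the simplices $2^\sigma*2^\beta$ in order of increasing $|\beta|$. Let $\partial\beta$ be the complex of proper subsets of $\beta$. When $2^\sigma*2^\beta$ is added, the part of it that is already present is
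\[ D_\beta:=(2^\sigma*\partial\beta)\cup(L_\beta*2^\beta). \]
Both pieces are contractible. Their intersection $L_\beta*\partial\beta$ is contractible by the claim. Thus $D_\beta$ is a contractible subcomplex of $2^\sigma*2^\beta$, and so it is a retract of it. Composing these retractions in reverse order gives a retraction $Y^+\to Y$.
\end{proof}

\subsubsection*{{\bf Step 4.}}
From now on, $G$ is a directed fan.

\begin{prop}\label{prop:narrow}
For every vertex $v\neq s,t$, the set $\sigma_v$ is narrow. If $(s,t)$ is an edge, then $\sigma_s\cap\sigma_t$ is narrow. Moreover, $L(\sigma_t)\subseteq{\cal K}$.
\end{prop}
\begin{proof}
The vertex $v$ has an incoming and an outgoing edge. By (F1), there are two covectors that are nonnegative on $\sigma_v$ and have opposite signs on $f$. Compose each with a covector that is positive on $\sigma_v$, and eliminate $f$. The result lies in ${\cal H}_{\sigma_v}$. For $\sigma_s\cap\sigma_t$, argue in the same way with the covectors $\pm Z$ of the edge $(s,t)$. The last statement now follows from (F2).
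\end{proof}

\begin{prop}\label{prop:sink}
We have $\lambda(L(\sigma_t))\geq d-1$.
\end{prop}
\begin{proof}
Write $L:=L(\sigma_t)$ and $r:=d-1$. The sink has an incoming edge, so $\emptyset\in L$ by \eqref{eq:ridge}. By (F4), Proposition~\ref{prop:visible}, and Theorem~\ref{thm:sphere}, both $L$ and ${\cal K}$ are adapted to ${\cal H}$. By Proposition~\ref{prop:adapted}, there are maps $a:S^{r-1}\to L$ and $b:{\cal K}\to S^{r-1}$ such that $b\circ a$ is homotopic to the identity.

Suppose that $m<r$ and that $\Psi:L*L\to{\cal K}_m$ is an equivariant extension of $\pi$. Then
\[ F:=(b*{\rm id})\circ\Psi\circ(a*a):\ S^{r-1}*S^{r-1}\longrightarrow S^{r-1}*S^{m-1} \]
is equivariant. The fixed points of the domain are the midpoints between the two copies of a point $x\in S^{r-1}$. Under $a*a$, such a midpoint goes into $N(L)$, where $\pi$ sends it to $a(x)$. Hence $F$ restricts to $b\circ a$ on the fixed spheres.

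What remains is the standard proof of the Borsuk-Ulam theorem in the presence of fixed points. Let $\Sigma_j$ be the unit sphere of $\mathbb{R}^r\oplus\mathbb{R}^j$, with $\tau(x,y)=(x,-y)$. The target of $F$ is $\Sigma_m$. The domain is $\Sigma_r$, because the exchange of the summands of $\mathbb{R}^r\oplus\mathbb{R}^r$ has eigenvalues $1$ and $-1$, each with multiplicity $r$.

The sphere $\Sigma_j$ arises from $\Sigma_{j-1}$ by attaching two hemispheres $c_j$ and $\tau c_j$. We use cellular chains modulo $2$. Let $z_0$ be the fundamental cycle of $\Sigma_0$, and let $z_j:=c_j+\tau c_j$ for $j\geq1$. Then $\partial c_j=\partial\tau c_j=z_{j-1}$. By equivariant cellular approximation, we may assume that $F$ is cellular. Since $b\circ a$ is homotopic to the identity, $F(z_0)=z_0$.

Let $1\leq j\leq m$, and assume that $F(z_{j-1})=z_{j-1}$. The chain $F(c_j)$ is a combination of $c_j$ and $\tau c_j$ with boundary $z_{j-1}$, so it is exactly one of them. Equivariance gives $F(z_j)=z_j$. By induction, $F(z_m)=z_m\neq0$.

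However, $z_m=\partial c_{m+1}$ in the domain. We have $F(c_{m+1})=0$, because $\Sigma_m$ has no cell of that dimension. Thus $F(z_m)=0$, a contradiction.
\end{proof}

\subsubsection*{{\bf Step 5.}}
We now prove Theorem~\ref{thm:fan}.

\begin{proof}
Order the vertices of $G$ so that $v$ precedes $w$ whenever $w$ is reachable from $v$ but $v$ is not reachable from $w$. List the vertices of $(R\cup U)\setminus\{t\}$ in this order. The source is not among them, because $U$ is a separator. Build a complex $K$ by adding $2^{\sigma_v}$ for the listed vertices $v$, one at a time. If $(s,t)$ is an edge, then it belongs to $U$, and we add $2^{\sigma_s\cap\sigma_t}$ at the end. By Proposition~\ref{prop:narrow}, all these simplices are narrow.

Consider a listed vertex $v\in R$, and let $K^{<v}$ be the complex built before it. The vertex $v$ has an in-neighbor, and all its in-neighbors lie in $(R\cup U)\setminus\{t\}$. They precede $v$, because $v$ is on no directed cycle. By (F2), we get $L(\sigma_v)\subseteq K^{<v}$, and $\emptyset\in L(\sigma_v)$ by \eqref{eq:ridge}.

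Conversely, let $\alpha\subseteq\sigma_v$ with $\alpha\notin L(\sigma_v)$. By (F3), every other vertex $w$ with $\alpha\subseteq\sigma_w$ is reachable from $v$. It comes after $v$, again because $v$ is on no directed cycle. Hence $\alpha\notin K^{<v}$. We conclude that
\[ K^{<v}\cap2^{\sigma_v}=L(\sigma_v). \]
By Proposition~\ref{prop:zero}, adding $2^{\sigma_v}$ does not change the index.

Every in-neighbor of $t$ is either listed or equal to $s$. Therefore (F2) gives $L(\sigma_t)\subseteq K$. The first simplex that we add belongs to a member of $U$, since each listed vertex of $R$ has a listed predecessor. That simplex has index $0$. By Proposition~\ref{prop:one}, each further member of $U$ raises the index by at most one. With Proposition~\ref{prop:sink}, we obtain
\[ d-1\leq\lambda(L(\sigma_t))\leq\lambda(K)\leq|U|-1. \]
\end{proof}

\section{Further results}
The geometric argument in the introduction uses the fact that $r$ closed pointed cones cannot cover $\mathbb{R}^r$. Its analogue for oriented matroids is false for $r=4$.

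\begin{prop}\label{prop:cover}
There is an oriented matroid of rank $4$ with four bases $\sigma_1,\dots,\sigma_4$ such that, in every single-element extension of rank $4$, the new element lies in the closed cone of some $\sigma_j$.
\end{prop}
\begin{proof}
We construct an arrangement of pseudospheres in $S^3\subset\mathbb{R}^3\times\mathbb{R}$. We refer to great $2$-spheres as planes and to great circles as lines.

Take $x_1,\dots,x_4\in\mathbb{R}^3$ with sum zero, any three of them independent. For $j,a\in[4]$, put
\[ P_j^a:=(x_j+\delta y_j^a,\ \epsilon a), \]
where the $y_j^a$ are generic, $\delta>0$ is small, and $\epsilon>0$ is much smaller still. For each $j$, the four points $P_j^a$ are independent. Let $\sigma_j$ consist of the four planes through three of these points, each oriented to be positive on the fourth. For each of the $32$ lines $P_1^aP_2^b$ and $P_3^cP_4^d$, add two planes that meet in that line. Choose them continuously in $\epsilon$, and close to a fixed generic pair of planes through $x_1x_2$ or $x_3x_4$, respectively.

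For $\epsilon=0$, the arc from $P_1^a$ to $P_2^b$ crosses the arc from $-P_3^c$ to $-P_4^d$ near the direction $x_1+x_2$. These $256$ crossing points are distinct. Each lies on exactly four of the added planes, and any three of these four are independent. For small $\epsilon>0$, the triple intersections of these four planes lie within $O(\epsilon)$ of the crossing point, with a constant that does not depend on $\delta$. The distance to the other added planes stays bounded away from zero as $\epsilon\to0$.

A plane of $\sigma_j$ has the form $\{(x,h)\mid h=\epsilon\phi(x)\}$ with $\phi$ linear. As $\delta\to0$, the form $\delta\phi$ tends to a nonzero form that vanishes at $x_j$ and, by genericity, not at $x_1+x_2$. Hence this plane passes the crossing points at a distance of order $\epsilon/\delta$.

Each crossing point is therefore the center of a ball that meets only its four planes, and whose radius is a large multiple of $\epsilon$. Inside this ball and its antipode, push one of the four planes through the common point of the other three. This is the usual collapse of a simplicial cell, and it yields an arrangement of pseudospheres. Do this at all crossing points. Then, for all $a,b,c,d$, the arcs $P_1^aP_2^b$ and $P_3^cP_4^d$ contain a pair of antipodal vertices.

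An extension assigns a sign to each vertex of the arrangement, with opposite signs at antipodal vertices. By orthogonality, the new element lies in the cone of $\sigma_j$ if and only if none of $P_j^1,\dots,P_j^4$ is negative. Suppose that it lies in none of the four cones. Then there are negative vertices $P_1^a,P_2^b,P_3^c,P_4^d$. The negative vertices on a line of the arrangement are those in an open half-circle. Hence all vertices of the arcs $P_1^aP_2^b$ and $P_3^cP_4^d$ are negative. Two of them are antipodal, a contradiction.
\end{proof}

We do not claim that these four bases come from a separator. The proposition shows only that narrowness of the deleted cones does not guarantee a line that avoids them.

\subsection{Other insights}
Theorem~\ref{thm:cube} allows us to show that an orientation is induced by no oriented matroid, realizable or not, by computing a minimum cut. Here is one application.

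\begin{cor}
For every $n\geq3$, there is an acyclic USO of the $n$-cube that is not a POMCP-orientation, although all its proper faces are PLCP-orientations. In particular, no finite list of forbidden faces characterizes the POMCP-orientations.
\end{cor}
\begin{proof}
For $i<n$, direct all edges in direction $i$ towards the larger set. In direction $n$, direct the two edges at $\emptyset$ and $[n-1]$ towards the larger set, and all others towards the smaller set. This is an acyclic USO with source $\emptyset$ and sink $[n]$. The vertices $\{n\}$ and $[n-1]$ form a separator of size two. By Theorem~\ref{thm:cube}, it is not a POMCP-orientation.

A proper face contains at most one of the two exceptional edges. It is therefore also a face of the orientation induced by
\[ w_i=z_i-1\quad(i<n),\qquad w_n=z_n+\ell(z_1,\dots,z_{n-1}), \]
where the affine function $\ell$ is negative at no more than one point of $\{0,1\}^{n-1}$ and positive at the others. The matrix of this LCP is triangular with unit diagonal, so it is a P-matrix.
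\end{proof}

\subsection{Conclusions}
For acyclic orientations, the Holt-Klee property follows from the oriented matroid axioms, both in linear complementarity and in linear programming. Among acyclic orientations, it therefore cannot tell PLCP-orientations apart from other POMCP-orientations in any dimension.

Whether directed cycles can destroy the property remains open. Apart from Proposition~\ref{prop:programfan}, acyclicity was used only to order the vertices in Step 5. Reorienting $f$ reverses all edges, so Theorem~\ref{thm:oneside} also applies from the side of the source. If a POMCP-orientation of the $n$-cube has a separator with fewer than $n$ members, then both sides of that separator contain a vertex on a directed cycle. By~\cite{KM13}, such an example would need $n\geq5$.

\end{document}
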